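# Task Switching in Reciprocal Linear-Threshold Networks: When a Static Test Suffices and What Timescale Separation Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical selective recruitment, a layered linear-threshold network performs a task by inhibiting some nodes and recruiting the others. We ask when the network remains stable if the task changes arbitrarily over time. A necessary condition, the static test, is stability under every constant mixture of tasks. For a single layer with reciprocal (symmetric) weights, the mixtures give the exact worst-case rate at which initial conditions are forgotten. For unsaturated hierarchies with distinct time constants, we determine which layers can be switched without invalidating the test. It suffices for all reciprocal networks if and only if no layer but the slowest is switched, and for all excitatory reciprocal networks if and only if at most one layer is switched. In the excitatory reciprocal case with $N$ layers, it overestimates the admissible synaptic gain by a factor of at most $2\sqrt N$. This order is sharp when consecutive time constants differ at least twofold, while the factor is at most $2\sqrt3$ if only consecutive layers are connected. Finally, for a strongly connected excitatory layer without self-loops, the test suffices for all gains and all graded tasks exactly when the weights are reciprocal up to a rescaling of the nodes.

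## I. Introduction

An animal that attends to one stimulus must be able to attend to another a moment later. The rats in the selective listening experiment of [3], for instance, alternate between localizing one sound and judging the pitch of another. Nozari and Cortés [1], [2] model each such task by hierarchical selective recruitment (HSR). Subnetworks are stacked from slow to fast, and each one inhibits the task-irrelevant nodes of the next while steering the task-relevant ones.

The theorems of HSR concern one task at a time. In [2, Example III.4], the lower layer is unstable although each of its two-node subnetworks is stable, and the authors propose performing several tasks by changing the recruited subnetwork over time. That layer becomes unstable if it cycles quickly through its tasks (Example II.3 below). An inhibited node needs time to fall silent, and meanwhile it excites the nodes just recruited. We therefore ask which sets of tasks a network can switch among safely, and whether its hierarchy of timescales helps.

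### Literature Review

Stability for a fixed task is well studied. For symmetric weights $W$, Hahnloser, Seung, and Slotine [4] characterize convergence under constant inputs by copositivity of $I-W$, and we use their energy function. Retnaraj et al. [5] prove that Lyapunov diagonal stability gives global exponential stability for all constant inputs and all time constants. Our Theorem IV.2 shows that these guarantees can be lost under task switching.

The closest results that allow time variation are those of Kozachkov et al. [6] and Centorrino et al. [7]. With symmetric weights and one time constant, a firing-rate network is contracting if $\lambda_{\max}(W)<1$, and [7] finds the optimal rate. Linear matrix inequalities for asymmetric weights appear in [8]. These conditions require the uninhibited network to be stable, whereas HSR uses inhibition to operate networks that are not. They also rest on quadratic Lyapunov functions, which can be arbitrarily conservative in our setting (Example III.4).

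For switched linear systems, stability of every convex combination of the modes is necessary for stability under arbitrary switching [9]. For positive systems it is sufficient in dimension two but not in general [10], and it already fails in dimension three [11]. We identify a class, of any dimension, for which it is sufficient. The norm in our Lyapunov functions comes from structured sparse estimation [12], [13]. The use of commutators in Appendix A is classical [9].

### Statement of Contributions

We make four contributions, all under the assumption that inhibition acts from the moment a task is selected.

First, we compute the worst-case incremental growth rate of a reciprocal layer for any finite set of tasks, with or without saturation (Theorem III.3). Our other results concern unsaturated networks.

Second, we show that reciprocity is the relevant hypothesis. Among irreducible excitatory layers without self-loops, it characterizes, up to rescaling, those for which the static test suffices for all gains and all graded tasks (Theorem III.5).

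Third, we classify the sets of layers that can be switched without invalidating the test, for reciprocal and for excitatory reciprocal hierarchies (Theorem IV.4). In particular, switching one fast node on and off can destabilize a three-node network with negative semidefinite weights that would be safe with a single timescale.

Fourth, for excitatory reciprocal hierarchies we bound the factor lost by the test. The bound has the sharp order $\sqrt N$ when consecutive time constants differ at least twofold, and it is independent of depth in the architecture of [2] (Theorem IV.5).

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\rho$ for the spectral radius, $e_j$ for the coordinate vectors, and $\mathbf 1$ for the vector of ones. Inequalities $\ge$ are entrywise. The map $[\cdot]_0^m$ clips entry $j$ to $[0,m_j]$, and $[\cdot]_+=[\cdot]_0^\infty$. For a vector $p$, we let $P=\operatorname{diag}(p)$.

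## II. Problem Statement

Consider $n$ nodes divided into layers $\mathcal N_1,\dots,\mathcal N_N$ with time constants $\tau_1>\dots>\tau_N>0$. Let $T$ be diagonal with $T_j=\tau_i$ for $j\in\mathcal N_i$, and let $W$ collect all synaptic weights. The network is *reciprocal* if $W=W^\top$ and *excitatory* if $W\ge0$. It is a *chain* if, as in [2], connections occur only within a layer or between consecutive layers.

The controls in [2, Thms III.2 and IV.3] enter only the task-irrelevant nodes and make them obey $T_j\dot x_j=-x_j$. Assuming that such a control is available for each task, the closed loop is

$$
T\dot x=-x+P(t)\,[Wx+d(t)]_0^m,\qquad 0\le x(0)\le m. \tag{1}
$$

Here $d$ is a measurable, locally bounded input, and $p_j(t)$ is $1$ or $0$ according to whether node $j$ is recruited or inhibited. Except in Theorem III.3, we take $m=\infty$.

A *task* is a vector $p\in[0,1]^n$. The tasks of HSR are *binary*. *Graded* tasks arise when only a fraction of the population represented by a node is inhibited. The network has a finite set of tasks $\mathcal P$, its *repertoire*. We delete nodes that are always fully inhibited, so each node has $p_j>0$ in some task.

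A *mixture* is an element of the convex hull $\bar{\mathcal P}$. A *schedule* is a piecewise constant map $t\mapsto p(t)\in\mathcal P$ with finitely many switches in bounded intervals. A layer is *switched* if some task has $p_j\ne1$ at one of its nodes.

**Definition II.1 (Safety).** The network is *safe* if there are $C,\beta>0$ such that

$$
|x(t)|\le Ce^{-\beta t}|x(0)|+C\sup_{0\le s\le t}|d(s)| \tag{2}
$$

for all schedules, inputs, initial states, and $t\ge0$. It is *statically safe* if, for each mixture $p$, a bound of this form holds when $p(t)\equiv p$. It is *divergent* if some periodic schedule has an exponentially growing solution with $d=0$.

The next lemma is standard and is proved in Appendix B.

**Lemma II.2 (Averaging and removal of the input).**

(i) For any $m$ and constant $d$, the solution under a constant mixture is the limit, uniformly on bounded intervals, of solutions under periodic schedules with the same initial state.

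(ii) To establish safety or static safety, it suffices to prove (2) for $d=0$.

In particular, a safe network is statically safe.

For an excitatory network with $d=0$, (1) is the positive linear system $T\dot x=(-I+P(t)W)x$. By Perron–Frobenius theory, static safety then means that $\rho(PW)<1$ for every mixture.

**Example II.3 (Stable tasks that are unsafe together).** The lower layer of [2, Example III.4] has

$$
W=\begin{bmatrix}0&0.9&1.2\\0.7&0&1\\0.8&0.2&0\end{bmatrix}.
$$

The three tasks that inhibit one node give $\rho(PW)=\sqrt{0.2}$, $\sqrt{0.96}$, and $\sqrt{0.63}$, so each is stable. The characteristic polynomial $s^3-1.79s-0.888$ of $W$ is negative at $s=3/2$. Hence the mixture $p=\frac23\mathbf 1$ has $\rho(PW)>1$, and the layer is not safe. □

Static safety is an algebraic property, while safety involves all schedules. We study the gap between them, first for one layer (Section III) and then for a hierarchy (Section IV).

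## III. Task Switching in Single-Layer Networks

We begin with tools that apply to any number of layers. Define

$$
\|x\|^2=\min_{p\in\bar{\mathcal P}}\ \sum_{j=1}^n\frac{x_j^2}{p_j}, \tag{3}
$$

where $0/0=0$ and $a/0=\infty$ for $a>0$. If the tasks are binary with disjoint supports, $\|x\|$ is the sum of the Euclidean norms of $x$ on these supports. Let $x^{(i)}$ be $x$ with its entries outside $\mathcal N_i$ set to zero.

**Lemma III.1 (The norm of a repertoire).** Equation (3) defines a norm with the following properties.

(i) If $v=PDg$, where $p$ is a mixture and $D$ is diagonal with entries in $[0,1]$, then $\|v\|^2\le g^\top v$.

(ii) $\sum_i\|x^{(i)}\|^2\le\|x\|^2$, with equality if at most one layer is switched. If $\mathcal N_i$ is not switched, then $\|x^{(i)}\|=|x^{(i)}|$.

(iii) If $\tau\dot x=-x+v$ with scalar $\tau>0$, then $\tau\frac{d}{dt}\|x\|\le\|v\|-\|x\|$ almost everywhere.

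*Proof.* The sum in (3) is jointly convex and lower semicontinuous in $(x,p)$, so the minimum is attained and is convex in $x$. It is at least $|x|^2$, and it is finite because the mean of the tasks has positive entries. Being even and homogeneous of degree two, it is the square of a norm.

For (i), $\|v\|^2\le\sum_jp_jD_j^2g_j^2\le g^\top v$. For (ii), split the sum by layers and note that the terms of unswitched layers do not depend on $p$. For (iii), apply the triangle inequality to $x(t+h)=(1-h/\tau)x(t)+(h/\tau)v(t)+o(h)$. ∎

For reciprocal networks, define the nonnegative numbers

$$
\lambda=\max_{\|z\|\le1}z^\top Wz,\qquad \lambda_+=\max_{\|z\|\le1,\ z\ge0}z^\top Wz .
$$

The unit ball of (3) is $\{P^{1/2}y: p\in\bar{\mathcal P},\ |y|\le1\}$. Therefore

$$
\lambda=\max\Big\{0,\ \max_{p\in\bar{\mathcal P}}\lambda_{\max}(P^{1/2}WP^{1/2})\Big\}. \tag{4}
$$

If the network is also excitatory, then $\lambda_+=\lambda=\max_{p\in\bar{\mathcal P}}\rho(PW)$. The following variant of the criterion in [4] is proved in Appendix B.

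**Lemma III.2 (The static test).** A reciprocal network with any number of layers is statically safe if and only if $\lambda_+<1$.

In a single reciprocal layer, no schedule separates trajectories at a higher exponential rate than the worst constant mixture.

**Theorem III.3 (Exact worst-case rate of a reciprocal layer).** Let $T=\tau I$ and $W=W^\top$, and let $m>0$ be finite or infinite. For every $\gamma>0$ with $\gamma\ge\lambda$, there is $C$ such that any two solutions of (1) with the same schedule and input satisfy

$$
|x(t)-\hat x(t)|\le Ce^{(\gamma-1)t/\tau}|x(0)-\hat x(0)|,\qquad t\ge0. \tag{5}
$$

For $\gamma<\lambda$ no such $C$ exists, even if inputs are constant. Thus the layer forgets its initial state at a uniform exponential rate if and only if $\lambda<1$.

*Proof.* Let $\eta=x-\hat x$ and $g=W\eta$. Clipping is nondecreasing and $1$-Lipschitz, so $\tau\dot\eta=-\eta+v$ with $v=P(t)D(t)g$ and $D(t)$ as in Lemma III.1(i). Consider

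$$
V(\eta)=\gamma\|\eta\|^2-\tfrac12\eta^\top W\eta\ \ge\ \tfrac\gamma2\|\eta\|^2 .
$$

By Lemma III.1(i) and (iii), almost everywhere,

$$
\begin{aligned}
\tau\dot V&\le2\gamma\|\eta\|\big(\|v\|-\|\eta\|\big)+\eta^\top W\eta-g^\top v\\
&\le-2V+2\gamma\|\eta\|\|v\|-\|v\|^2\\
&\le-2V+\gamma^2\|\eta\|^2\ \le\ 2(\gamma-1)V .
\end{aligned}
$$

Since $V$ is comparable to $|\eta|^2$, this proves (5).

Conversely, suppose (5) holds for some $\gamma$ and all constant inputs. By Lemma II.2(i), it also holds for constant mixtures. If $\lambda>0$, then (4) gives a mixture $p$ and a vector $\eta\ne0$ with $PW\eta=\lambda\eta$. This vector vanishes wherever $p$ does. Choose a vector $a$ with $0<a_j<m_j$, and put $x^*=Pa$ and $d=a-Wx^*$. On any bounded interval, both $x^*$ and $x^*+\delta e^{(\lambda-1)t/\tau}\eta$ are solutions for small $\delta$. Hence $\gamma\ge\lambda$.

If $\lambda=0$, a sufficiently negative input makes both $0$ and $e^{-t/\tau}x(0)$ solutions, so again $\gamma\ge\lambda$. ∎

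For the repertoire $\{\mathbf 1\}$ and $\lambda_{\max}(W)>0$, Theorem III.3 recovers the rate of [7]. For general repertoires, $V$ is not quadratic, and it cannot be replaced by a quadratic function.

**Example III.4 (Quadratic certificates lose an unbounded factor).** Let $n$ be a power of two and let $W$ be $c>0$ times the symmetric Sylvester–Hadamard matrix, whose entries are $\pm1$. Take $\mathcal P=\{e_1,\dots,e_n\}$. Then $\|\cdot\|$ is the $\ell_1$ norm and $\lambda=c$, so Theorem III.3 certifies every $c<1$.

Suppose $Q\succ0$ defines a common quadratic Lyapunov function for the modes $-I+e_je_j^\top W$. With $a_j=Q^{1/2}e_j$ and $b_j=Q^{-1/2}We_j$, this means that $a_jb_j^\top+b_ja_j^\top\prec2I$. Equivalently, $a_j^\top b_j+|a_j||b_j|<2$. Since $a_j^\top b_j=\pm c$, Hadamard's inequality gives

$$
(c\sqrt n)^n=|\det W|\le\prod_j|a_j||b_j|<(2+c)^n .
$$

A quadratic certificate therefore requires $c<2/(\sqrt n-1)$. □

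The next result is a converse for excitatory layers. Its proof is in Appendix B.

**Theorem III.5 (Necessity of reciprocity).** Let $T=\tau I$, and let $W\ge0$ be irreducible with zero diagonal. The following are equivalent.

(i) For every $c>0$ and every repertoire, with graded tasks allowed, the layer with weights $cW$ is safe whenever it is statically safe.

(ii) $DWD^{-1}$ is symmetric for some positive diagonal matrix $D$.

## IV. Task Switching in Multilayer Networks

The proof of Theorem III.3 uses the fact that all nodes decay at the same rate. With several timescales, the position of the switched layer matters. We first give the positive result.

**Theorem IV.1 (One switched layer).** Consider a reciprocal network in which no layer other than $\mathcal N_k$ is switched. Assume that the rows of $W$ belonging to slower layers, if any, are nonnegative. Then the network is safe if and only if $\lambda_+<1$.

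*Proof.* Necessity follows from Lemmas II.2 and III.2. For sufficiency, take $d=0$ and rescale time so that $\tau_k=1$. Put $g=Wx$, $y=x^{(k)}$, and $v=(P[g]_+)^{(k)}$, and define

$$
V(x)=\|y\|^2+\sum_{j\notin\mathcal N_k}\frac{1+T_j}{2}\,x_j^2-\frac12x^\top Wx .
$$

By Lemma III.1(ii), $V(x)\ge\frac12(1-\lambda_+)\|x\|^2$ for $x\ge0$. By Lemma III.1(i) and (iii), the contribution of $\mathcal N_k$ to $\dot V$ is at most

$$
2\|y\|\big(\|v\|-\|y\|\big)+g^\top y-\|v\|^2\le g^\top y-\|y\|^2 .
$$

A node $j\notin\mathcal N_k$ contributes $\big((1+T_j)x_j-g_j\big)\big([g_j]_+-x_j\big)/T_j$. If $g_j\ge0$, this equals

$$
g_jx_j-x_j^2-(g_j-x_j)^2/T_j\le g_jx_j-x_j^2 .
$$

If $g_j<0$, then $j$ is not in a slower layer. Hence $T_j\le1$, and the contribution is

$$
g_jx_j/T_j-(1+1/T_j)x_j^2\le g_jx_j-x_j^2 .
$$

Summing gives $\dot V\le x^\top Wx-\|x\|^2\le-(1-\lambda_+)\|x\|^2$. Lemma II.2(ii) completes the proof. ∎

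In HSR terms, a switched layer together with all the unswitched layers below it is governed by the static test whenever its weights are reciprocal. No limit of large timescale separation is needed. A slower layer above the switched one can change the outcome.

**Theorem IV.2 (Destabilization by switching a faster layer).** For every $\epsilon\in(0,1)$ and $\theta>0$, there is a symmetric negative semidefinite $W\in\mathbb R^{3\times3}$ with the following property. Let $\mathcal N_1=\{1,2\}$ and $\mathcal N_2=\{3\}$, and alternate the tasks $(1,1,0)$ and $(1,1,1)$, holding each for time $\theta\tau_1$. Then, for every $\tau_2\le\epsilon\tau_1$, the zero-input solution starting at $\mathbf 1$ grows exponentially.

*Proof.* Normalize $\tau_1=1$. Choose $a>0$ large, and then $\delta\in(0,1)$ small, so that

$$
\phi(t)=(1+a)(1-\delta)e^{-t}-a(1+\delta)e^{-t/\epsilon}
$$

satisfies $\phi(\theta)>2e^\theta$. Let $r=(1,-1-a,a)^\top$, $q=(0,1,-1)^\top$, and $M=rr^\top+qq^\top$. The kernel of $M$ is spanned by $\mathbf 1$. We take $W=-KM$ with $K$ large. All constants below are independent of $K$ and $\tau_2$.

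Let $\mathcal C=\{x\ge0:|x_j-x_1|\le\delta x_1,\ j=2,3\}$. By positive homogeneity, it suffices to show that $x(0)\in\mathcal C$ and $x_1(0)=1$ imply $x(2\theta)\in\mathcal C$ and $X:=x_1(2\theta)\ge2$. We use throughout that

$$
x_j(t)\ge e^{-(t-s)}x_j(s),\qquad j=1,2,\quad t\ge s. \tag{6}
$$

*Step 1: inhibiting node 3 raises $x_1$.* On $[0,\theta]$ we have $x_2\ge(1-\delta)e^{-t}$ and $x_3\le(1+\delta)e^{-t/\epsilon}$. The first row of $M$ is $r^\top$, so $\dot x_1\ge-(K+1)x_1+K\phi(t)$. Hence

$$
x_1(\theta)\ge\int_0^\theta Ke^{-(K+1)(\theta-s)}\phi(s)\,ds\ \longrightarrow\ \phi(\theta)\quad\text{as }K\to\infty .
$$

For large $K$, (6) gives $X\ge2$.

*Step 2: recruiting node 3 realigns the state.* On $[\theta,2\theta]$, put $g=Wx$, $Q=x^\top Mx$, and $H=\frac12|x|^2+\frac K2Q$. Since all time constants are at most $1$, the energy inequality (10) of Appendix B gives

$$
\dot H\le-\big|[g]_+-x\big|^2\le-\tfrac12\big|[g]_+\big|^2+|x|^2 .
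$$

Because $\mathbf 1^\top g=0$, the positive entries of $g$ account for half of its $\ell_1$ norm. Together with $\ker M=\operatorname{span}(\mathbf 1)$, this yields $c\in(0,1]$ such that

$$
\big|[g]_+\big|^2\ge cK^2Q,\qquad Q\ge c\,|x-x_1\mathbf 1|^2 .
$$

In particular, $|x|^2\le6x_1^2+2Q/c$. For large $K$, therefore,

$$
\dot H+\tfrac{cK}{2}H\le-\tfrac c4K^2Q+\big(1+\tfrac{cK}4\big)|x|^2\le6Kx_1^2\le6Ke^{2\theta}X^2 .
$$

Integrating, we obtain

$$
H(2\theta)\le e^{-cK\theta/2}H(\theta)+12e^{2\theta}X^2/c .
$$

By (6) and $x_3(\theta)\le2\le X$, the norm $|x(\theta)|$ is at most a constant times $|x(2\theta)|$. Thus $H(\theta)\le CK\,H(2\theta)$, and for large $K$ the first term on the right is at most $H(2\theta)/2$. It follows that

$$
\tfrac{cK}{2}\,|x(2\theta)-X\mathbf 1|^2\le H(2\theta)\le24e^{2\theta}X^2/c .
$$

Hence $x(2\theta)\in\mathcal C$ for large $K$. ∎

This network has $\lambda=\lambda_+=0$. It is statically safe, and by Theorem III.3 it would be safe if its two time constants were equal. The instability is thus caused by timescale separation, and it persists as $\tau_2/\tau_1\to0$. The holding time $\theta$ can be arbitrarily long, although $W$ depends on it.

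Excitatory networks escape this mechanism by Theorem IV.1, but not when two layers are switched. In the constructions below, each layer that is not mentioned consists of one isolated node that is always recruited.

**Theorem IV.3 (Destabilization by switching two excitatory layers).** Given any $\tau_1>\dots>\tau_N$ and $i<k$, there is a statically safe, divergent, excitatory reciprocal chain with binary tasks in which only $\mathcal N_i$ and $\mathcal N_k$ are switched.

*Proof. Case $k=i+1$.* Put node $1$ in $\mathcal N_i$ and nodes $2,3$ in $\mathcal N_k$. Take the tasks $e_1,e_2,e_3$, and let

$$
W=\frac58\begin{bmatrix}0&3&2\\3&0&2\\2&2&0\end{bmatrix},\qquad p=\frac15\begin{bmatrix}2\\2\\1\end{bmatrix}.
$$

Then $Wp=\mathbf 1$. Whenever $\mathbf 1^\top u=0$,

$$
(p+u)^\top W(p+u)=1+\tfrac54\big(3u_1u_2-2(u_1+u_2)^2\big)\le1 .
$$

Since $\|\cdot\|$ is the $\ell_1$ norm, $\lambda=1$. Lemma A.1 applies with $r=p$ and $\ell=\mathbf 1$, because

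$$
\kappa=(e_2-p)^\top WT^{-1}(e_1-p)-(e_1-p)^\top WT^{-1}(e_2-p)=\frac18\Big(\frac1{\tau_i}-\frac1{\tau_k}\Big)\ne0 .
$$

A slightly smaller multiple of $W$ has the required properties.

*Case $k\ge i+2$.* Put two nodes in each of $\mathcal N_i$ and $\mathcal N_k$, with joint state $x\in\mathbb R^4$. Put one unswitched relay node in each of the $b=k-i-1$ intermediate layers, with joint state $y$. One task recruits the first node of both pairs, and the other recruits the second. On $x$, mixtures thus have the form $p=(q,q)$ with $q\ge0$ and $q_1+q_2=1$. We choose the weights so that the zero-input dynamics are

$$
\begin{aligned}
T_x\dot x&=-x+P(wEx+\delta By),\\
T_y\dot y&=-y+(1-c\delta^2)Ry+\delta B^\top x,
\end{aligned}
\qquad E=\operatorname{diag}\Big(\begin{bmatrix}0&1\\1&0\end{bmatrix},I_2\Big).
$$

Here $0<w<1$, and $R$ is $I$ minus half the Laplacian of the path of relays. The $0/1$ matrix $B$ joins each node of $x$ to its nearest relay. Thus $R\mathbf 1=\mathbf 1$ and $B\mathbf 1=\mathbf 1$. For small $\delta>0$ this is an excitatory reciprocal chain.

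Let $q(t)$ be either constant or a $2\pi$-periodic alternation of $e_1$ and $e_2$, and write $\langle\cdot\rangle$ for the mean over a period. At $\delta=0$, the $x$-system is exponentially stable and the dominant Floquet multiplier is $1$ and simple. For small $\delta$, the dominant Floquet solution is therefore $e^{\mu t}(\tilde x,\tilde y)$ with periodic parts $\tilde y=\mathbf 1+O(\delta)$ and $\tilde x=\delta\xi+O(\delta^2)$. Here $\xi$ is the periodic solution of

$$
T_x\dot\xi=-\xi+P(wE\xi+\mathbf 1).
$$

Summing the relay equations and averaging gives

$$
\mu\,\mathbf 1^\top T_y\mathbf 1=\delta^2(\Gamma-cb)+O(\delta^3),\qquad\Gamma=\langle\mathbf 1^\top\xi\rangle . \tag{7}
$$

Let $\zeta_\tau$ be the periodic solution of $\tau\dot\zeta=-\zeta+q$. Then $\mathbf 1^\top\zeta_\tau=1$ and $\xi=(\zeta_{\tau_i},\zeta_{\tau_k})+O(w)$. Averaging the equation for $\xi$ gives

$$
\Gamma=2+w\big(1+F(\tau_k)-F(\tau_i)\big)+O(w^2),\qquad
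F(\tau)=\langle q^\top\zeta_\tau\rangle=\sum_{l\in\mathbb Z}\frac{|\hat q_l|^2}{1+l^2\tau^2},
$$

where $\hat q_l$ are the Fourier coefficients of $q$. By compactness, all remainders are uniform over constant $q$.

The function $F$ is constant when $q$ is constant and strictly decreasing when $q$ alternates. For small $w$, the alternating schedule therefore has a value of $\Gamma$ above the maximum over mixtures. Choose $cb$ strictly between the two. By (7), for small $\delta$ we have $\mu<0$ for every mixture and $\mu>0$ for the alternating schedule. The monodromy matrix is nonnegative, so the growing solution can be taken nonnegative. ∎

These results combine into a complete classification.

**Theorem IV.4 (Layers for which the static test suffices).** Fix $\tau_1>\dots>\tau_N$ and $G\subseteq\{1,\dots,N\}$. Consider the networks with these time constants in which only layers indexed by $G$ may be switched.

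(i) Static safety implies safety for all reciprocal networks if and only if $G\subseteq\{1\}$.

(ii) Static safety implies safety for all excitatory reciprocal networks if and only if $G$ has at most one element.

Both statements remain true when restricted to chains with binary tasks.

*Proof.* Sufficiency is Theorem IV.1 together with Lemma III.2. If $G$ contains some $k\ge2$, place the network of Theorem IV.2 in layers $k-1$ and $k$. This gives necessity in (i). Necessity in (ii) is Theorem IV.3. ∎

It remains to measure how far the test can fail for excitatory networks. Since $\lambda$ is proportional to the weights and static safety means $\lambda<1$, we look for a smaller bound on $\lambda$ that guarantees safety.

**Theorem IV.5 (Cost of a hierarchy of timescales).**

(i) Consider an excitatory reciprocal network in which each layer is connected to at most $\nu$ layers, counting itself. For any time constants and repertoire, it is safe if $\lambda<1/(2\sqrt\nu)$. In particular, $\lambda<1/(2\sqrt N)$ always suffices, and $\lambda<1/(2\sqrt3)$ suffices for chains of any depth.

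(ii) For any time constants with $\tau_{i+1}\le\tau_i/2$ for all $i<N$, there is a divergent excitatory reciprocal network with binary tasks and $\lambda\le13/\sqrt N$.

*Proof.* (i) If $y,z\ge0$ and $\|y\|=\|z\|=1$, then $2z^\top Wy\le(y+z)^\top W(y+z)\le4\lambda$. For any $y\ge0$ and $z=PWy$, Lemma III.1(i) thus gives $\|z\|^2\le z^\top Wy\le2\lambda\|z\|\|y\|$. Hence $\|PWy\|\le2\lambda\|y\|$.

Take $d=0$. The vector $PWx^{(k)}$ is supported on at most $\nu$ layers. By Lemma III.1(ii) and the Cauchy–Schwarz inequality,

$$
\sum_i\|(PWx)^{(i)}\|\le\sum_k\sqrt\nu\,\|PWx^{(k)}\|\le2\lambda\sqrt\nu\sum_k\|x^{(k)}\| .
$$

By Lemma III.1(iii), $V=\sum_i\tau_i\|x^{(i)}\|$ satisfies $\dot V\le-(1-2\lambda\sqrt\nu)V/\tau_1$. Lemma II.2(ii) gives safety.

(ii) We let every recruited node read, from each layer, the activity left there about one time constant earlier. Let $h=\tau_N/4$ and

$$
J_i=\{j\in\mathbb Z:\tau_i/2<jh\le\tau_i\}.
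$$

These sets are disjoint, and $J_i$ has at least $\tau_i/(2h)-1\ge\tau_i/(4h)$ elements. Put $j^*=\lfloor\tau_1/h\rfloor$ and $L=2j^*+1$.

Layer $i$ consists of the nodes $(s,i)$ with $s\in\mathbb Z_L$. Task $s$ recruits $(s,1),\dots,(s,N)$. For all $s,i,k$ and all $j\in J_i$, join $(s,i)$ and $(s+j,k)$ reciprocally with weight $w=13/N$.

Each pair of distinct tasks has the form $\{s,s+j\}$ with $1\le j\le j^*$ in exactly one way, and $j$ lies in at most one $J_i$. The block of $W$ between two tasks is therefore zero or consists of a single row or column of entries $w$. The diagonal blocks vanish. Every block thus has operator norm at most $w\sqrt N$. Since the tasks have disjoint supports, $\lambda\le w\sqrt N=13/\sqrt N$.

Apply task $s\bmod L$ during $[sh,(s+1)h)$, with $d=0$ and $x(0)=\mathbf 1$. Let $a_s>0$ be the minimum of $(Wx)_{(s,k)}$ over all $k$ and over $[sh,(s+1)h]$. For $j\in J_i$, throughout $[(s+j)h,(s+j+1)h]$ we have

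$$
x_{(s,i)}\ge e^{-jh/\tau_i}\big(1-e^{-h/\tau_i}\big)a_s\ge\frac{7h}{8e\,\tau_i}\,a_s ,
$$

because $jh\le\tau_i$ and $h/\tau_i\le1/4$. Summing over $i$ and $j\in J_i$ gives, for $s\ge j^*$,

$$
a_s\ge\frac{7wN}{32e}\min_{1\le j\le j^*}a_{s-j}.
$$

The factor is $91/(32e)>1$, so $a_s$ grows exponentially. ∎

## V. Conclusions and Future Work

We have determined when the stability of a reciprocal linear-threshold hierarchy under arbitrary task switching can be read from constant mixtures of its tasks. Timescale separation, which enables recruitment for a fixed task in [2], can be a source of instability when tasks change. Two structural features protect against this. Switching only the slowest layer keeps the static test exact. In excitatory networks, connecting only consecutive layers keeps its error bounded independently of depth.

Several questions remain. The constants in Theorem IV.5 are not optimized, and we do not know the best threshold for chains. Reciprocity excludes connected networks of excitatory and inhibitory populations obeying Dale's law, for which we have no comparable criterion. It would also be useful to find the smallest holding time that stabilizes a given unsafe repertoire of stable tasks.

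## Appendix A: Destabilization by a Cycle of Three Tasks

**Lemma A.1 (Growth at a critical mixture).** Let $W\ge0$ and $\mathcal P=\{p^1,p^2,p^3\}$. Let $p=\sum_k\alpha_kp^k$ be a mixture with all $\alpha_k>0$. Assume that $PW$ is irreducible and that $\rho(P'W)\le\rho(PW)=1$ for every mixture $p'$. Let $r,\ell$ be positive right and left Perron vectors of $PW$, and put $\Delta_k=\operatorname{diag}(p^k-p)$. If

$$
\kappa=\ell^\top\big(\Delta_2WT^{-1}\Delta_1-\Delta_1WT^{-1}\Delta_2\big)Wr\ne0, \tag{8}
$$

then, for all $c<1$ close enough to $1$, the network with weights $cW$ is statically safe and divergent.

*Proof.* Let $A=T^{-1}(-I+PW)$, $A_k=A+T^{-1}\Delta_kW$, and $X_k=h\alpha_kA_k$. Zero is a simple eigenvalue of $A$, with right and left eigenvectors $r$ and $T\ell$. Writing $[X,Y]=XY-YX$, the Baker–Campbell–Hausdorff formula gives

$$
\log\big(e^{X_3}e^{X_2}e^{X_1}\big)=hA+\tfrac12[X_2,X_1]+\tfrac12[X_3,hA]+O(h^3).
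$$

We have $\ell^\top T[Y,A]r=0$ for every $Y$, and hence $\ell^\top T[A_2,A_1]r=\kappa$. By first-order perturbation of a simple eigenvalue, the logarithm has the real eigenvalue

$$
\frac{\alpha_1\alpha_2\,\kappa}{2\,\ell^\top Tr}\,h^2+O(h^3).
$$

Exchanging tasks $1$ and $2$ reverses the sign of $\kappa$. For small $h$, one of the two cyclic schedules therefore has a monodromy matrix of spectral radius greater than $1$. This persists when $W$ is replaced by $cW$ with $c$ near $1$. The monodromy matrix is nonnegative, so it has a nonnegative dominant eigenvector. Finally, $\rho(cP'W)\le c<1$ for every mixture $p'$. ∎

## Appendix B: Additional Proofs

*Proof of Lemma II.2.* (i) Write $p=\sum_k\alpha_kp^k$, and let the schedule $p_h$ apply the tasks cyclically for times $\alpha_kh$. Let $\bar x$ be the solution under $p$. The function $f=[W\bar x+d]_0^m$ is continuous, so $\int_0^t(P_h-P)f\,ds\to0$ uniformly on bounded intervals as $h\to0$. The vector fields have a common global Lipschitz constant, and Grönwall's inequality gives the claim.

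(ii) Choose $t_0$ with $Ce^{-\beta t_0}\le1/2$. Compare $x$ on $[s,s+t_0]$ with the zero-input solution starting at $x(s)$. By Grönwall's inequality, their distance at time $t$ is at most $C'\sup_{[s,t]}|d|$. Thus

$$
|x(s+t_0)|\le\tfrac12|x(s)|+C'\sup_{[s,s+t_0]}|d|, \tag{9}
$$

and iteration gives (2). The final assertion follows from (i) with $d=0$, followed by (ii). ∎

*Proof of Lemma III.2.* Fix a mixture $p$ with support $S$, and take $d=0$. The set of $x\ge0$ supported on $S$ is invariant. On it, let $g=Wx$ and

$$
H(x)=\frac12\sum_{j\in S}\frac{x_j^2}{p_j}-\frac12x^\top Wx .
$$

Treating $g_j\ge0$ and $g_j<0$ separately, we get

$$
\dot H=\sum_{j\in S}\frac{(x_j-p_jg_j)(p_j[g_j]_+-x_j)}{p_jT_j}\le-\sum_{j\in S}\frac{(p_j[g_j]_+-x_j)^2}{p_jT_j}. \tag{10}
$$

If $\lambda_+\ge1$, there are a mixture $p$ and a nonzero $z\ge0$ supported on $S$ with $H(z)\le0$. If the solution from $z$ tended to $0$, then $H$ would vanish along it. By (10) the solution would be constant, a contradiction.

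If $\lambda_+<1$, then $H\ge\frac12(1-\lambda_+)|x|^2$. The right side of (10) vanishes only at equilibria, where $H=0$, and hence only at $x=0$. By homogeneity and compactness it is at most $-cH$ for some $c>0$. Solutions supported on $S$ therefore decay exponentially. For a general initial state, the nodes outside $S$ decay exponentially and act on $S$ as an input. Iterating (9) gives exponential decay of the whole state, and Lemma II.2(ii) applies. ∎

*Proof of Theorem III.5.* Assume (ii). The change of variables $x\mapsto Dx$ preserves the form of (1), so we may take $W$ symmetric. Static safety then gives $\lambda=\lambda_+<1$. Safety follows from Theorem III.3 with $d=0$ and $\hat x=0$, together with Lemma II.2(ii).

Now assume that (ii) fails, and normalize $\tau=1$. We construct a repertoire to which Lemma A.1 applies.

*Step 1: reduction to a chordless cycle.* By a cycle we mean distinct nodes $j_1,\dots,j_k$, $k\ge3$, with $W_{j_1j_2}\cdots W_{j_kj_1}>0$. Call it balanced if the product of weights in the reverse direction is the same. If all cycles were balanced, irreducibility would make every connection two-way. Kolmogorov's criterion [14] would then give $\pi>0$ with $\pi_aW_{ab}=\pi_bW_{ba}$, which implies (ii). So there is an unbalanced cycle, and we take a shortest one.

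Suppose $W_{ab}>0$ for two nonconsecutive nodes of this cycle. That edge and the arc from $b$ to $a$ form a shorter cycle, which is balanced, so $W_{ba}>0$. The reverse edge and the other arc form a second balanced cycle. Multiplying the two balance relations shows that the original cycle is balanced, a contradiction.

We restrict $W$ to this chordless cycle and label it so that $W_{j,j+1}>0$, with indices modulo $k$. Multiply $W$ by a constant so that its row sums exceed $1$. Choose $p\in(0,1)^k$ so that $S=PW$ is row-stochastic. Let $\ell>0$ be its stationary distribution, and let $\Lambda=\operatorname{diag}(\ell)$.

*Step 2: a plane on which the spectral radius has a local maximum.* Define

$$
q(\xi)=\xi^\top\Lambda S\xi-(S\xi)^\top\Lambda S\xi .
$$

We claim that $q$ is negative definite on some plane. If $k=3$, the symmetric part of $\Lambda S$ has zero diagonal and positive off-diagonal entries. Its trace is zero and its determinant is positive, so it has two negative eigenvalues, and the claim follows.

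If $k\ge4$, the first term of $q$ vanishes on vectors supported on two nonadjacent nodes. It is thus enough to find two such nodes whose columns in $W$ are independent. For $k\ge5$, nodes $2$ and $4$ work because $W_{12},W_{34}>0$ and $W_{14}=0$. For $k=4$, dependence of both nonadjacent pairs would give $W_{12}W_{34}=W_{14}W_{32}$ and $W_{23}W_{41}=W_{21}W_{43}$. The cycle would then be balanced. This proves the claim.

For $u=(I-S)\xi$ and $U=\operatorname{diag}(u)$, we have

$$
(I+sU)S(\mathbf 1+s\xi)=\mathbf 1+s\xi+s^2US\xi .
$$

Multiplying by the left Perron vector $\ell+O(s)$ of $(I+sU)S$ gives

$$
\rho\big((I+sU)S\big)=1+s^2q(\xi)+O(s^3), \tag{11}
$$

uniformly for bounded $\xi$.

*Step 3: choice of the tasks.* The antisymmetric matrix $\Omega=\Lambda S-S^\top\Lambda$ is nonzero because the cycle is unbalanced. It annihilates $\mathbf 1$, and the range of $I-S$ is complementary to $\mathbf 1$. With $u_i=(I-S)\xi_i$, the expression $u_2^\top\Omega u_1$ is therefore a nonzero polynomial in $(\xi_1,\xi_2)$. The pairs that span a plane on which $q$ is negative definite form a nonempty open set. We choose one with $u_2^\top\Omega u_1\ne0$.

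Let $u_3=-u_1-u_2$ and $p^i=P(\mathbf 1+su_i)$. For small $s>0$, these are three tasks with mean $p$. By (11), every mixture $p'$ has $\rho(P'W)\le1$. With $r=\mathbf 1$, formula (8) gives $\kappa=s^2u_2^\top\Omega u_1\ne0$. Lemma A.1 yields a statically safe, divergent network on the cycle.

Finally, restore the other nodes and give them a small positive value of $p_j$ in all three tasks. Static safety and divergence are strict inequalities on spectral radii, so both persist by continuity and compactness of $\bar{\mathcal P}$. Hence (i) fails. ∎

## References

[1] E. Nozari and J. Cortés, "Hierarchical selective recruitment in linear-threshold brain networks, Part I: Single-layer dynamics and selective inhibition," *IEEE Trans. Autom. Control*, vol. 66, 2021. arXiv:1809.01674.

[2] E. Nozari and J. Cortés, "Hierarchical selective recruitment in linear-threshold brain networks, Part II: Multi-layer dynamics and top-down recruitment," *IEEE Trans. Autom. Control*, vol. 66, 2021. arXiv:1809.02493.

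[3] C. C. Rodgers and M. R. DeWeese, "Neural correlates of task switching in prefrontal cortex and primary auditory cortex in a novel stimulus selection task for rodents," *Neuron*, vol. 82, 2014.

[4] R. H. R. Hahnloser, H. S. Seung, and J.-J. Slotine, "Permitted and forbidden sets in symmetric threshold-linear networks," *Neural Comput.*, vol. 15, 2003.

[5] W. Retnaraj, S. Betteti, F. Bullo, and J. Cortés, "Global stability certificates for asymmetric firing-rate networks," arXiv:2612.15707, 2026.

[6] L. Kozachkov, M. Ennis, and J.-J. Slotine, "RNNs of RNNs: Recursive construction of stable assemblies of recurrent neural networks," *NeurIPS*, 2022.

[7] V. Centorrino, A. Gokhale, A. Davydov, G. Russo, and F. Bullo, "Euclidean contractivity of neural networks with symmetric weights," *IEEE Control Syst. Lett.*, vol. 7, 2023. arXiv:2302.13452.

[8] A. Gokhale, A. V. Proskurnikov, Y. Kawano, and F. Bullo, "Contracting neural networks: Sharp LMI conditions with applications to integral control and deep learning," arXiv:2604.00119, 2026.

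[9] D. Liberzon, *Switching in Systems and Control*. Birkhäuser, 2003.

[10] L. Gurvits, R. Shorten, and O. Mason, "On the stability of switched positive linear systems," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[11] L. Fainshil, M. Margaliot, and P. Chigansky, "On the stability of positive linear switched systems under arbitrary switching laws," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[12] L. Jacob, G. Obozinski, and J.-P. Vert, "Group lasso with overlap and graph lasso," *ICML*, 2009.

[13] C. A. Micchelli, J. M. Morales, and M. Pontil, "Regularizers for structured sparsity," *Adv. Comput. Math.*, vol. 38, 2013.

[14] F. P. Kelly, *Reversibility and Stochastic Networks*. Wiley, 1979.
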